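\documentclass[10pt,twocolumn,letterpaper]{article}
\usepackage[margin=0.7in,columnsep=0.35in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\mathrm{osc}}

\begin{document}
\title{Almost-Linear-Time Recovery of \\ Continuous-time Diffusion Network Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the running time needed to recover a diffusion network of $p$ nodes from logarithmically many cascades. When cascades are large, the known algorithms take at least quadratic time. We show that, for every fixed $\eps>0$, every connected undirected network of bounded degree, with exponential delays of comparable rates, can be recovered exactly from $\mathcal{O}(\log p)$ cascades in time $\mathcal{O}(p^{1+\eps})$. The source distribution is arbitrary, and the number of cascades is optimal up to a constant. The result extends to unreliable edges, other transmission functions, growing degrees, and directed networks whose edges lie on short cycles. The key fact is that a continuous-time network of bounded degree cannot imitate the super source in the ensembles of Park and Honorio \cite{park}. With a super source, or in discrete time, such an algorithm would solve the light bulb problem in almost-linear time.
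\end{abstract}

\section{Introduction}
Records of the times at which people adopt a product or catch a disease are often available when the contacts behind them are not. The network inference problem asks for these contacts \cite{netinf,netrate}. Its theory has concentrated on the number of cascades, which in many settings grows only logarithmically with the number $p$ of nodes.

For large networks this moves the difficulty to computation. The data have size $\mathcal{O}(p\log p)$ and a sparse network has size $\mathcal{O}(p)$, yet there are about $p^2$ possible edges. Once the network is known, influence maximization takes almost-linear time \cite{borgs,seddighin}. We ask whether the network can be found equally fast, without giving up the logarithmic sample size.

\textbf{Basic diffusion model. }
Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a directed graph on $p\ge2$ nodes. We call it undirected if $\mathcal{E}$ is symmetric. In each cascade, one source is drawn from an unknown distribution, and each edge $(u,v)$ independently draws a delay $\tau_{uv}\in(0,\infty]$. An infinite delay is a failed transmission. The activation time $t_v$ is the least total delay of a directed path from the source to $v$. The discrete-time Independent Cascade (IC) model \cite{kempe} is the case $\tau_{uv}\in\{1,\infty\}$. The learner receives $n$ independent cascades, each as a list of the activated nodes and their times. We write $I$ for the total length of these lists, and we count operations on real numbers at unit cost.

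\textbf{Related works. }
Let $k$ bound the degrees. In discrete time, Netrapalli et al.\ \cite{netrapalli} and Pouget-Abadie et al.\ \cite{pouget} gave logarithmic sample bounds under correlation decay and restricted eigenvalue conditions, respectively. In continuous time, Daneshmand et al.\ \cite{daneshmand} obtained $\mathcal{O}(k^3\log p)$ under incoherence. Abrahao et al.\ \cite{abrahao} obtained $\mathcal{O}(k^9\log^2k\log p)$ for undirected graphs when every cascade reaches every node. When cascades are large and there is no side information, these methods all examine $\Omega(p^2)$ pairs, and so does the algorithm of \cite{abrahao} for trees. The First-Edge algorithm of \cite{abrahao} avoids this, but its guarantee uses $\Theta(pk\log p)$ cascades. Peixoto \cite{peixoto} identified the quadratic cost as a main obstacle to network reconstruction, and gave a subquadratic method whose analysis rests on a conjecture about nearest-neighbor descent.

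Park and Honorio \cite{park} proved lower bounds of order $\Omega(k\log p)$ in both discrete and continuous time, and asked for an optimal continuous-time algorithm. Both of their ensembles use a super source, which activates many nodes within one fixed time window. That device is our starting point.

We borrow several ideas. Hashing on rare events is known to speed up similarity search \cite{dubiner,christiani}. Cutting where a count grows slowly, and duplicating the points near the cut, is the idea behind sparse covers \cite{awerbuch} and Indyk's $\ell_\infty$ search structure \cite{indyk}. Our last step uses the least-squares contrast for counting processes, as in \cite{hansen}. The new ingredient is that a continuous-time diffusion supplies suitable rare events inside \emph{every} large set of nodes, and that they can be recognized without knowing the graph.

Our main result is Theorem~\ref{thm_main}. For an undirected network in which each node is activated with probability at least $\gamma$, it gives exact recovery from $K\gamma^{-1}\log p$ cascades in time
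\[
\mathcal{O}(I)+Kp^{1+\eps},\qquad K=\Big(\frac{k}{\kappa\eps}\Big)^{\mathcal{O}(1/\eps)},
\]
where $\kappa\le1/2$ is a regularity constant of the transmission functions. No expansion, incoherence or correlation decay is assumed. For fixed $k,\kappa,\eps$, the sample size is optimal up to a constant, and the time is within a factor $\mathcal{O}(p^{\eps})$ of reading the data. We know of no earlier unconditional subquadratic guarantee with logarithmically many cascades for all connected networks of bounded degree. We do not attain the linear dependence on $k$ sought in \cite{park}. With a single source it cannot hold in general, since a clique already requires $\Omega(k^2/\log^2k)$ cascades \cite{abrahao}.

\section{Ensembles of Synchronized Diffusion Networks}
We first identify the obstacle that a fast algorithm has to avoid. In the light bulb problem \cite{lvaliant} with correlation $\rho\in(0,1)$, one is given $\pm1$ vectors $x_1,\dots,x_N,y_1,\dots,y_N$. They are uniform and independent, except for one unknown pair $(x_{i^*},y_{j^*})$, whose entries agree with probability $(1+\rho)/2$, independently across coordinates. The task is to find this pair. For small constant $\rho$, the best running time we know is $N^{2\omega/3+o(1)}$, where $\omega$ is the matrix multiplication exponent \cite{gvaliant,karppa,alman}. This is about $N^{1.58}$, and it would still be $N^{4/3+o(1)}$ if $\omega=2$.

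\subsection{Two simple networks}
Both networks are undirected and have $\mathcal{O}(N)$ nodes, including a fixed source and nodes $u_1,\dots,u_N,v_1,\dots,v_N$. Both have one hidden edge $\{u_{i^*},v_{j^*}\}$. We take $N$ to be a power of two.

The first network follows the discrete-time IC model and has maximum degree three. Call an edge \emph{sure} if it transmits with probability one. The source is the root of a complete binary tree of sure edges with $2N$ leaves. Extend $N$ of the leaves by one more sure edge. Each $u_i$ is assigned its own short leaf, and each $v_j$ its own extended leaf. Each of these nodes is joined to its leaf by a direct edge of probability $1/2$, and also by a path of two sure edges. As an exception, the direct edge of $v_{j^*}$ has probability $(1-\rho)/2$. The hidden edge has probability $2\rho/(1+\rho)$.

The second network runs in continuous time. Its source is a super source, adjacent to all the $u_i$ and $v_j$. The edges from the source to $u_{i^*}$ and $v_{j^*}$ have uniform delays on $[0,1]$. The hidden edge has exponential delays of rate $\lambda=\rho/20$. Let $P$ be the resulting common law of $t_{u_{i^*}}$ and $t_{v_{j^*}}$. All other edges have delay law $P$.

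\subsection{Lower Bounds with the Light Bulb Problem}
\begin{lemma}\label{lem_sim}
For either network, one coordinate of the light bulb vectors can be converted into an exactly distributed cascade in expected time $\mathcal{O}(N)$, without knowing $(i^*,j^*)$.
\end{lemma}
\begin{proof}
In the first network, let $h$ be the depth of the tree. Then $t_{u_i}\in\{h+1,h+2\}$ and $t_{v_j}\in\{h+2,h+3\}$, and all other times are deterministic. If $u_{i^*}$ takes its later time, then $v_{j^*}$ takes its earlier time with probability $(1-\rho)/2$. Otherwise it does so with probability $1-\frac{1+\rho}{2}\cdot\frac{1-\rho}{1+\rho}=\frac{1+\rho}2$. All other choices are fair and independent. So it suffices to give a node its earlier time when its bit is $+1$.

In the second network, let $\bar F(y)=(1-y)e^{-\lambda y}$ and $f=-\bar F'$, a density on $[0,1]$. The times of the hidden pair have density $e^{\lambda x}f(y)$ on $x<y$. By symmetry their joint density is $f(x)f(y)r(\min\{x,y\})$, where
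\[
r(x)=\frac{e^{2\lambda x}}{1+\lambda(1-x)}
\]
is increasing. Their joint law is therefore $\int P_z\otimes P_z\,\mu(dz)$. Here $P_z$ is $f$ conditioned on $(z,1]$, and $\mu$ has an atom of mass $r(0)$ at zero and density $\bar F^2r'$ on $(0,1)$.

Put $a_z=dP_z/dP-1$, so that $\int a_z\,dP=0$ and $\int a_z\,\mu(dz)=0$. The density of $P$ lies between $r(0)f$ and $r(1)f$. Hence $|a_z|\le c_z$, where $c_0=2\lambda$ and $c_z=2/\bar F(z)$ for $z>0$. Moreover,
\[
\int c_z^2\,\mu(dz)\le4\lambda^2+4\big(r(1)-r(0)\big)\le\rho .
\]
Draw one $z$ from the sub-probability measure $c_z^2\mu(dz)/\rho$. Each node, with bit $\xi$, then independently draws its time from $(1+\xi a_z/c_z)P$. With the leftover probability, all nodes draw from $P$. These densities are explicit and bounded, so rejection sampling applies.

The nodes outside the hidden pair receive independent times with law $P$, whatever $z$ is. Relative to $P\otimes P$, the hidden pair receives the density
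\[
1+\int a_z(x)a_z(y)\,\mu(dz),
\]
which is the density of $\int P_z\otimes P_z\,\mu(dz)$.
\end{proof}

It follows that even a short list of candidate edges is as hard to find as the planted pair.
\begin{theorem}\label{thm_hard}
Fix $\rho$, $a\ge1$, and one of the two ensembles. Suppose that an algorithm uses $p^{o(1)}$ cascades and time $p^{a+o(1)}$, and outputs a list of pairs that contains $\mathcal{E}$ with probability at least $2/3$. Then the light bulb problem with correlation $\rho$ can be solved from $N^{o(1)}$ coordinates in time $N^{a+o(1)}$, with probability at least $2/3-o(1)$.
\end{theorem}
\begin{proof}
Run the algorithm on cascades produced by Lemma~\ref{lem_sim}. For each listed pair $(u_i,v_j)$, compute the correlation of $x_i$ and $y_j$ on $\lceil24\rho^{-2}\log N\rceil$ fresh coordinates. By Hoeffding's inequality, with probability $1-o(1)$ the planted pair is the only one whose correlation exceeds $\rho/2$.
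\end{proof}

\section{Recovery of Continuous-time Diffusion Networks}
In the first ensemble, a binary tree does the work of a super source. In this section we show that no network of bounded degree can do this in continuous time, and we turn that fact into an algorithm. A screening step lists about $p^{1+\eps}$ pairs that include all edges. A regression step then removes the false pairs.

\subsection{Networks of bounded degree}
\begin{condition}[Network]\label{cond_net}
Each node has at most $k$ parents and at most $k$ children. Each edge lies on a directed cycle of length at most $g$, where $g\ge2$. Each node satisfies $\gamma_v:=\Pb[t_v<\infty]\ge\gamma$, where $\gamma\ge1/p$.
\end{condition}
Undirected networks have $g=2$. With a uniform source, $\gamma=1/p$ is always valid. In a connected undirected network with finite delays, $\gamma=1$ for every source distribution.

\subsection{Boundedness of Transmission Functions}
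Screening needs only the following analogue of the boundedness condition of \cite{park}. The delay laws may be unknown and may differ between edges.
\begin{condition}[Boundedness]\label{cond_bdd}
For some $\kappa\in(0,1/2]$, every edge satisfies $\kappa t\le\Pb[\tau_{uv}\le t]\le t$ for $t\in[0,1]$.
\end{condition}
The second ensemble above satisfies this with $\kappa=\lambda/4$ after all delays are doubled. It lacks bounded degree only at the super source.

For regression we assume, as is usual \cite{netrate,daneshmand}, that the hazards have a known shape and unknown rates.
\begin{condition}[Known shape]\label{cond_shape}
There is a known left-continuous function $\phi:\mathbb{R}\to[0,1]$, zero on $(-\infty,0]$ and of total variation at most $1/\kappa$, such that
\[
\Pb[\tau_{uv}>t]=\exp\Big(-\alpha_{uv}\int_0^t\phi\Big).
\]
The unknown rates satisfy $\alpha_{uv}\le1$, and $\alpha_{uv}\phi\ge2\kappa$ on $(0,1]$ for every edge. Integrals of $\phi(t-a)\phi(t-a')$ over intervals can be evaluated at unit cost.
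\end{condition}
This implies Condition~\ref{cond_bdd}. We set $\alpha_{uv}=0$ for non-edges. An edge $(u,v)$ has no effect on the data if $u$ never precedes $v$, so we call it \emph{visible} if $\Pb[t_u<t_v]\ge\kappa\gamma_v$.

The learner knows $k,g,\gamma,\kappa$ and chooses $\eps\in(0,1]$. We define
\begin{align*}
\ell&=\lceil28g/\eps\rceil, & \Lambda&=\lceil200k\ell/\kappa\rceil, & \Delta&=\Lambda^{-2},\\
\delta&=\Lambda^{-\ell}, & m_0&=\delta^{-7}\log p, & q&=\Lambda^{-3}.
\end{align*}
An edge is \emph{fast} if its delay is at most $\Delta/g$. This has probability at least $\kappa\Delta/g\ge q$.

We use the Chernoff bounds in the following form. If $Z$ is a sum of independent $[0,1]$-valued variables, then $\Pb[Z\ge2\mu]\le e^{-\mu/3}$ for $\mu\ge\Ex Z$, and $\Pb[Z\le\mu/2]\le e^{-\mu/8}$ for $\mu\le\Ex Z$.

\subsection{Screening with Early Activations}
This subsection assumes Conditions~\ref{cond_net} and~\ref{cond_bdd}. Fix $m\ge m_0$ and a set $A$ of at most $m$ nodes. In one cascade, let $\nu(t)$ be the number of nodes of $A$ activated by time $t$. Let $\zeta$ be the first $t$ at which
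\begin{equation}\label{eq_rule}
\nu(t-\Delta)\ge\delta^6m\quad\text{and}\quad\nu(t)\le\Lambda^5\nu(t-\Delta),
\end{equation}
with $\zeta=\infty$ if there is none. A finite infimum is attained, since $\nu$ is a right-continuous step function.

The \emph{head} $W$ consists of the activated nodes of $A$ with $t_w\le\zeta$. Those with $t_w\le\zeta-\Delta$ are \emph{charged}. In particular, when $\zeta=\infty$ all of $W$ is charged. In every case,
\begin{equation}\label{eq_charge}
|W|\le\Lambda^5\cdot(\text{number of charged nodes}).
\end{equation}

First, we show that the head is small for every set $A$. This is the sense in which the network cannot synchronize its nodes.
\begin{lemma}\label{lem_sync}
$\Pb[\,|W|>\delta m\,]\le\delta^{-2}p^{-1/\delta}$.
\end{lemma}
\begin{proof}
Condition on the source. Let $B(w)$ be the set of nodes with a directed path of at most $\ell$ edges to $w$, and let $\sigma_w=\min_{z\in B(w)}t_z$. Each such ball has at most $(k+1)^\ell$ nodes, and each node lies in at most $(k+1)^\ell$ balls. Greedy coloring therefore partitions $A$ into $D=(k+1)^{2\ell}\le\delta^{-2}/32$ classes, within each of which the balls are disjoint.

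\emph{Few nodes are reached too quickly.} Call $w$ \emph{rushed} if some simple path of exactly $\ell$ edges ends at $w$ and has total delay at most $2\ell\Delta$. Each delay stochastically dominates a uniform variable on $[0,1]$, so this has probability at most
\[
k^\ell\frac{(2\ell\Delta)^\ell}{\ell!}\le(2ek\Delta)^\ell\le\frac\delta8 .
\]
These events are independent within a class. Let $Z_i$ count the rushed nodes of class $i$, and let $Z=\sum_iZ_i$. By H\"older's inequality, as in \cite{janson},
\[
\Ex e^{Z/D}\le\prod_i(\Ex e^{Z_i})^{1/D}\le e^{(e-1)\Ex Z/D}\le e^{\delta m/(4D)} .
\]
Thus $Z<\delta m/2$, except with probability $e^{-\delta m/(4D)}\le e^{-\delta^6m}$.

\emph{Some nodes are reached very quickly.} Fix a class. Run Dijkstra's algorithm from the source, revealing the delays out of a node when it is settled. When the first node $z$ of $B(w)$ is settled, for $w$ in the class, also reveal the delays on a fixed path from $z$ to $w$ with the fewest edges. Call $w$ \emph{prompt} if all edges of this path are fast.

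These edges have their tails in $B(w)$. The tail of any previously revealed edge is a previously settled node or lies in another ball of the class, so it is outside $B(w)$. Given the past, $w$ is therefore prompt with probability at least $q^\ell=\delta^3$.

List these outcomes in the order of exploration, which is an order of nondecreasing $\sigma_w$, and pad the list with successes. Let $j=\lceil\delta m/(4D)\rceil\ge8\delta^3m$. The number of successes among the first $j$ entries dominates a binomial variable of mean at least $8\delta^6m$. It is thus at least $\delta^6m$, except with probability $e^{-\delta^6m}$.

\emph{The rule stops in time.} Assume that $Z<\delta m/2$ and that the last bound holds for every class. This fails with probability at most $(D+1)e^{-\delta^6m}\le\delta^{-2}p^{-1/\delta}$.

Let $x$ be the first finite time such that $\sigma_w\le x$ for at least $\delta m/4$ nodes of $A$. If there is none, fewer than $\delta m/4$ nodes of $A$ are ever activated, and we are done. Otherwise some class has $j$ nodes with $\sigma_w\le x$. A prompt node has $t_w\le\sigma_w+\ell\Delta$, so
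\begin{equation}\label{eq_low}
\nu(x+\ell\Delta)\ge\delta^6m .
\end{equation}
Now let $w\in A$ have $t_w\le x+2\ell\Delta$. If $\sigma_w\ge x$ and the source is outside $B(w)$, then the last $\ell$ edges of a quickest path to $w$ show that $w$ is rushed. Fewer than $\delta m/4$ nodes of $A$ have $\sigma_w<x$, and at most $(k+1)^\ell\le\delta m/4$ balls contain the source. Hence
\begin{equation}\label{eq_up}
\nu(x+2\ell\Delta)\le\delta m .
\end{equation}
By Eqs~(\ref{eq_low}) and~(\ref{eq_up}), $\nu$ grows by a factor of at most $\delta^{-5}=\Lambda^{5\ell}$ over $\ell$ consecutive steps of length $\Delta$. In one of these steps it grows by a factor of at most $\Lambda^5$, and Eq~(\ref{eq_rule}) holds at the end of that step. So $\zeta\le x+2\ell\Delta$ and $|W|\le\delta m$.
\end{proof}

Next, we show that the head tends to keep the ends of an edge together. The loss is $q^g=\Lambda^{-3g}$, which is only a small power of the reduction $\delta=\Lambda^{-\ell}$ in size.
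\begin{lemma}\label{lem_catch}
For every edge $(u,v)$ with $u,v\in A$,
\[
\Pb[u,v\in W]\ge q^g\,\Pb[u\text{ or }v\text{ is charged}] .
\]
\end{lemma}
\begin{proof}
Take a directed cycle of length at most $g$ through $(u,v)$. It need not lie in $A$. Let $\sigma$ be the first activation time on the cycle. Form a second cascade, marked by primes, by independently redrawing each cycle delay that is not fast from its law conditioned on being fast. The second cascade has the original law conditioned on the whole cycle being fast, an event of probability at least $q^g$. Hence
\[
\Pb[u,v\in W]\ge q^g\,\Pb[u,v\in W'] .
\]

No delay has increased, so $\nu'\ge\nu$. A path from the source that uses a cycle edge first reaches the cycle along unchanged edges, so its total delay exceeds $\sigma$. Therefore $\nu'(t)=\nu(t)$ for $t\le\sigma$.

Suppose that $u$ or $v$ is charged. Then $\sigma<\infty$ and $\zeta\ge\sigma+\Delta$. For $t<\sigma+\Delta$, Eq~(\ref{eq_rule}) fails for $\nu$. It also fails for $\nu'$, because $\nu'(t-\Delta)=\nu(t-\Delta)$ and $\nu'(t)\ge\nu(t)$. Thus $\zeta'\ge\sigma+\Delta$. In the second cascade the whole cycle is activated by time $\sigma+\Delta$, so $u,v\in W'$.
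\end{proof}

We now define a procedure $\textsc{Split}(S)$ for a set $S$ of $m>m_0$ nodes. Let
\[
R=\Lambda^{3g+2},\qquad b=\lceil\delta^{-7}/\gamma\rceil .
\]
Start with $A=S$ and read a batch of $b$ cascades in order. For each cascade, output the head of the current $A$ if it is nonempty. Then \emph{retire} from $A$ every node that has now been charged $R$ times. The value of $m$ in Eq~(\ref{eq_rule}) stays equal to $|S|$. Retirement lets nodes far from the sources reach the head in their turn.

\begin{lemma}\label{lem_split}
The sets output by $\textsc{Split}(S)$ have total size at most $\Lambda^{3g+7}m$. Given each node's list of activations, the procedure takes time $\delta^{-\mathcal{O}(1)}m\log p$. For each edge $(u,v)$ inside $S$, with probability at least $1-\delta^9$, some output set of size at most $\delta m$ contains both $u$ and $v$.
\end{lemma}
\begin{proof}
There are at most $Rm$ charges, so Eq~(\ref{eq_charge}) gives the size bound.

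A cascade with $\zeta<\infty$ makes at least $\delta^6m$ charges, so there are at most $R\delta^{-6}$ such cascades. Any other cascade charges every activated node of $A$. Hence each node is activated at most $M=2R\delta^{-6}$ times while it belongs to $A$. Keep $A$ in a priority queue, keyed by the next cascade in which each node is activated, and find $\zeta$ by sorting the times of the extracted nodes. There are at most $Mm$ extractions, which gives the time bound.

The current $A$ depends only on earlier cascades, so Lemmas~\ref{lem_sync} and~\ref{lem_catch} apply conditionally on the past. The last claim can fail in only three ways.

(i) Some head has more than $\delta m$ nodes. Since $\gamma\ge1/p$, this has probability at most $2\delta^{-9}p^{1-1/\delta}\le\delta^{10}$.

(ii) Node $u$ never retires. Then it is activated in at most $M\le\delta^{-7}/2$ cascades of the batch, while the mean is at least $\delta^{-7}$. This has probability at most $\exp(-\delta^{-7}/8)\le\delta^{10}$.

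(iii) One of $u,v$ retires although no head has contained both. While both are in $A$, call a cascade \emph{decisive} if it charges one of them or puts both in the head. By Lemma~\ref{lem_catch}, a decisive cascade puts both in the head with conditional probability at least $q^g/2$. In case (iii) the first $R$ decisive cascades all fail to do so. This has probability at most $(1-q^g/2)^R\le e^{-\Lambda^2/2}\le\delta^{10}$.

The three probabilities sum to at most $\delta^9$.
\end{proof}

Applying the procedure recursively gives the short list that Theorem~\ref{thm_hard} shows to be hard to find in the synchronized ensembles.
\begin{theorem}\label{thm_screen}
Under Conditions~\ref{cond_net} and~\ref{cond_bdd}, a deterministic algorithm uses at most $\delta^{-8}\gamma^{-1}\log p$ cascades and time $\mathcal{O}(I)+\delta^{-\mathcal{O}(1)}p^{1+\eps}$, and lists at most $\delta^{-8}p^{1+\eps/2}\log p$ ordered pairs. With probability at least $1-p^{-6}$, the list contains every edge.
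\end{theorem}
\begin{proof}
Build each node's list of activations in time $\mathcal{O}(I+p)$. Let $L=\lceil\log p/\log(1/\delta)\rceil$. Start from the collection $\{\mathcal{V}\}$ and perform $2L$ rounds. In each round, take one fresh batch and use it to run $\textsc{Split}$ on every set of the collection with more than $m_0$ nodes. Add the outputs to the collection, and keep the old sets too. At the end, list all pairs inside each set of at most $m_0$ nodes.

This uses $2Lb\le\delta^{-8}\gamma^{-1}\log p$ cascades. A round multiplies the total size of the collection by at most $1+\Lambda^{3g+7}\le\Lambda^{7g}$. The total size is therefore always at most
\[
p\Lambda^{14gL}\le\Lambda^{14g}p^{1+14g/\ell}\le\delta^{-1}p^{1+\eps/2} .
\]
This gives the bounds on the list and the time, since $\log^2p=\mathcal{O}(\eps^{-2}p^{\eps/2})$.

Fix an edge and follow a set that contains its ends, starting from $\mathcal{V}$. Stop once the set has at most $m_0$ nodes. In each round before that, move to the first output set that contains both ends and has at most $\delta$ times the current size. If there is none, stay at the current set and call the round a failure. By Lemma~\ref{lem_split}, each round fails with conditional probability at most $\delta^9$. Since $\delta^Lp\le1$, the edge is listed unless at least $L$ rounds fail. This has probability at most $4^L\delta^{9L}\le\delta^{8L}\le p^{-8}$. A union bound over the edges completes the proof.
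\end{proof}

\subsection{Upper Bounds with Least Squares}
It remains to remove the false pairs in time proportional to the length of the list. We use the fact that the hazard of a node jumps when one of its parents is activated.
\begin{lemma}\label{lem_verify}
Assume Conditions~\ref{cond_net} and~\ref{cond_shape}, and let $\mathcal{C}\supseteq\mathcal{E}$ be a given list of pairs of distinct nodes. There is a deterministic algorithm that uses $\Lambda^{\mathcal{O}(1)}\gamma^{-1}\log p$ fresh cascades and, with probability at least $1-p^{-6}$, runs in time $\mathcal{O}(I)+\Lambda^{\mathcal{O}(1)}(p+|\mathcal{C}|)\log p$ and returns a subset of $\mathcal{E}$ containing every visible edge.
\end{lemma}
\begin{proof}
Let $H=\lceil\Lambda^{23}\log p\rceil$ and $\eta=\Lambda^{-5}$. Below, ``with high probability'' means with failure probability $\mathcal{O}(p^{-\Lambda})$. We use $\mathcal{O}(p^3)$ such events, so all of them hold with probability at least $1-p^{-6}$.

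\emph{The algorithm.} From $\lceil H/\gamma\rceil$ cascades, compute the activation frequencies $\hat\gamma_v$. With high probability $\gamma_v/2\le\hat\gamma_v\le2\gamma_v$ for every $v$, and we condition on such values. For each $v$, use the first $n_v=\lceil H/\hat\gamma_v\rceil$ of the remaining cascades. Then $H/2\le n_v\gamma_v\le3H$.

Fix $v$. Its candidates are the nodes $w$ with $(w,v)\in\mathcal{C}$. In cascade $c$, put $X_w^c(t)=\phi(t-t_w^c)$, which is zero if $w$ is not activated. Define
\begin{align*}
\langle X_u,X_w\rangle&=\frac1H\sum_{c\le n_v}\int_{-\infty}^{t_v^c}X_u^c(t)X_w^c(t)\,dt,\\
y_w&=\frac1H\sum_{c\le n_v:\ t_v^c<\infty}X_w^c(t_v^c).
\end{align*}
Discard the candidates with $\hat\gamma_w>4\hat\gamma_v/\kappa$, and then those with $\|X_w\|^2>8/\kappa$. For $\beta$ supported on the rest, write $X_\beta=\sum_w\beta_wX_w$. Run $J=\Lambda^{12}$ Frank--Wolfe steps on
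\[
F(\beta)=\|X_\beta\|^2-2\sum_w\beta_wy_w,\qquad\beta\ge0,\ \|\beta\|_1\le k,
\]
and call the result $\hat\beta$. A remaining candidate $u$ is \emph{testable} if $t_u^c+\eta<t_v^c$ in at least $\kappa H/8$ of the $n_v$ cascades. Return $(u,v)$ if $u$ is testable and $\hat\beta_u\ge\kappa$.

\emph{The first filter and the running time.} For a parent $w$, the time $t_w$ is independent of $\tau_{wv}$, so $\gamma_v\ge\kappa\gamma_w$. Thus parents pass the first filter. Every candidate that passes it satisfies $\gamma_w\le16\gamma_v/\kappa$, and so
\begin{equation}\label{eq_freq}
n_v\gamma_w\le48H/\kappa .
\end{equation}
With high probability such a candidate is activated at most $96H/\kappa$ times, and an inner product costs $\mathcal{O}(H/\kappa)$. A Frank--Wolfe step moves toward one vertex of the feasible simplex, so updating the gradient takes one inner product per candidate. This proves the time bound.

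\emph{The fitted hazard is accurate.} Until it is activated, $v$ has intensity $X_\alpha=\sum_w\alpha_{wv}X_w\le k$. Let $\Gamma=\sum_c\int_0^{t_v^c}X_\alpha^c$. For predictable $Y$ with $|Y|\le1$, put
\[
\mathcal{M}(Y)=\sum_{c:\ 0<t_v^c<\infty}Y^c(t_v^c)-\sum_c\int_0^{t_v^c}Y^cX_\alpha^c .
\]
If a counting process $\mathcal{N}$ has intensity $\lambda(t)$, then $\exp(s\int Y\,d\mathcal{N}-\int(e^{sY}-1)\lambda\,dt)$ is a supermartingale \cite{bremaud}. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get
\[
\Ex\exp\big(s\mathcal{M}(Y)-s^2\Gamma\big)\le1\qquad(|s|\le1).
\]
With high probability $v$ is activated at most $6H$ times. Markov's inequality with $Y=1$ and $s=-1/2$ then gives $\Gamma\le16H$ with high probability. In particular, each parent has $\|X_w\|^2\le\Gamma/(2\kappa H)\le8/\kappa$, so $\alpha$ is feasible. Taking $Y=X_w$ and $s=\pm\Lambda^{-11}$ gives, with high probability,
\[
|y_w-\langle X_w,X_\alpha\rangle|=|\mathcal{M}(X_w)|/H\le17\Lambda^{-11} .
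\]

After $J$ steps, the Frank--Wolfe error is at most $2C_F/(J+2)$ \cite[Theorem 1]{jaggi}. For our quadratic, the curvature constant is $C_F=2\sup\|X_\beta-X_{\beta'}\|^2\le64k^2/\kappa$, where the supremum is over feasible pairs. Put $d=\hat\beta-\alpha$, so that $\|d\|_1\le2k$. Then
\begin{align}
\|X_d\|^2&=F(\hat\beta)-F(\alpha)+2\sum_wd_w\big(y_w-\langle X_w,X_\alpha\rangle\big)\nonumber\\
&\le\frac{128k^2}{\kappa J}+68k\Lambda^{-11}\le2\Lambda^{-10}.\label{eq_fit}
\end{align}

\emph{Other candidates rarely hide a jump.} Let $u\ne w$ pass the first filter. Let $\osc_{uw}^c\in[0,1]$ be the oscillation of $X_w^c$ on $[t_u^c-\eta,t_u^c+\eta]$, or zero if $u$ is not activated. Ties between finite times have probability zero, and all intensities are at most $k$. Hence, for $0\le a<a'$,
\[
\Pb[t_w+a<t_u\le t_w+a']\le k(a'-a)\gamma_w,
\]
and likewise with $u$ and $w$ exchanged. On the event that both are finite, $t_u-t_w$ thus has a density bounded by $k\max\{\gamma_u,\gamma_w\}$. The variation of $\phi$ on $[x-\eta,x+\eta]$, integrated over $x$, is at most $2\eta/\kappa$. By Eq~(\ref{eq_freq}), the mean of $\sum_c\osc_{uw}^c$ is at most $96k\eta H/\kappa^2$. So, with high probability,
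\begin{equation}\label{eq_osc}
\sum_c\osc_{uw}^c\le192k\eta H/\kappa^2 .
\end{equation}

\emph{Testable coefficients are accurate.} Let $u$ be testable, and let $Q$ be the set of cascades with $t_u^c+\eta<t_v^c$. For $0<s<\eta$, the function $X_u^c$ is zero at $t_u^c+s-\eta$ and at least $2\kappa$ at $t_u^c+s$. Compare $X_d^c$ at these two points and integrate over $s$. For $c\in Q$ this gives
\[
\int_{t_u^c-\eta}^{t_u^c+\eta}|X_d^c|\ge\eta\Big(2\kappa|d_u|-\sum_{w\ne u}|d_w|\,\osc_{uw}^c\Big).
\]
By Cauchy--Schwarz, the left sides sum over $Q$ to at most $\sqrt{2\eta|Q|H}\,\|X_d\|$. Using $|Q|\ge\kappa H/8$ and Eqs~(\ref{eq_fit}) and~(\ref{eq_osc}), we obtain
\[
2\kappa|d_u|\le\frac{4\|X_d\|}{\sqrt{\kappa\eta}}+\frac{3072k^2\eta}{\kappa^3}\le\kappa^2 .
\]
So $|\hat\beta_u-\alpha_{uv}|\le\kappa/2$. Since $\alpha_{uv}$ is either zero or at least $2\kappa$, a testable pair is returned exactly when it is an edge.

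Finally, let $(u,v)$ be a visible edge. The intensity of $v$ is at most $k$, so $\Pb[t_u+\eta<t_v]\ge e^{-k\eta}\kappa\gamma_v\ge\kappa\gamma_v/2$. The expected number of such cascades is at least $\kappa H/4$, and $u$ is testable with high probability.
\end{proof}

Combining the two steps gives our main result.
\begin{theorem}\label{thm_main}
Suppose that the network satisfies Conditions~\ref{cond_net} and~\ref{cond_shape}, with an arbitrary unknown source distribution. For every $\eps\in(0,1]$ there is a number
\[
K=\Big(\frac{kg}{\kappa\eps}\Big)^{\mathcal{O}(g/\eps)}
\]
and a deterministic algorithm that uses at most $K\gamma^{-1}\log p$ cascades and has the following guarantee. With probability at least $1-p^{-5}$, it runs in time $\mathcal{O}(I)+Kp^{1+\eps}$ and returns a set $\hat{\mathcal{E}}\subseteq\mathcal{E}$ that contains every visible edge. If the network is undirected, then $\hat{\mathcal{E}}$ together with its reversed edges is exactly $\mathcal{E}$.
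\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem_verify} to the list from Theorem~\ref{thm_screen}, and note that $\delta^{-\mathcal{O}(1)}$ has the form stated for $K$. For adjacent nodes of an undirected network,
\[
\Pb[t_u<t_v]+\Pb[t_v<t_u]\ge\max\{\gamma_u,\gamma_v\} .
\]
Since $\kappa\le1/2$, at least one of the two directions is visible.
\end{proof}

The lower bounds of \cite{netrapalli,park} use many seeds or a super source. We therefore check, by a standard argument, that order $\gamma^{-1}\log p$ is also necessary in our class.
\begin{lemma}\label{lem_lower}
Let $1/p\le\gamma\le1$. There is an ensemble of undirected networks satisfying Condition~\ref{cond_net} with $k=4$, with exponential delays of rate one, on which every learner with $n\le\gamma^{-1}\log p$ cascades fails with probability $1-o(1)$ as $p\to\infty$.
\end{lemma}
\begin{proof}
Take a path through nodes $w_1,\dots,w_r$, where $r=\lfloor(p-1)/3\rfloor$. Attach two further nodes $u_i,v_i$ to each $w_i$, and join them to each other independently with probability $1/2$. If $\gamma\le1/2$, the source is $w_1$ with probability $\gamma$ and an isolated node otherwise. If $\gamma>1/2$, it is always $w_1$. Leftover nodes extend the path. With probability $1-o(1)$, the number $n'$ of cascades started at $w_1$ is at most $4\log p$.

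In these cascades, the times along the path do not depend on the random edges. The pairs $(t_{u_i}-t_{w_i},t_{v_i}-t_{w_i})$ are independent of these times and of each other. Their density is $2e^{-2\max\{x,y\}}$ if $u_i$ and $v_i$ are joined, and $e^{-x-y}$ otherwise. The Hellinger affinity of these densities is $\sqrt{8/9}$. By Le Cam's inequality $\int\min\{f_0,f_1\}\ge\frac12(\int\sqrt{f_0f_1})^2$, each of the $r$ independent testing problems has Bayes error at least $\frac14(8/9)^{n'}\ge\frac14p^{-1/2}$. All are solved with probability at most $\exp(-rp^{-1/2}/4)=o(1)$.
\end{proof}

We close with the two standard exponential models, from \cite{netrate} and \cite{abrahao}.
\begin{corollary}[Exponential Distribution]
Let the network be undirected with maximum degree $k$. Each of the following recovery guarantees is exact and holds with probability at least $1-p^{-5}$.

(a) Suppose that the network is connected and that the delays are exponential with unknown rates in $[2\kappa,1]$. For fixed $k,\kappa,\eps$ and any source distribution, $\mathcal{O}(\log p)$ cascades and total time $\mathcal{O}(p^{1+\eps})$ suffice. If instead $k/\kappa=p^{o(1)}$, then $p^{o(1)}$ cascades and total time $p^{1+o(1)}$ suffice.

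(b) Suppose that each edge transmits with a known probability $\theta$, after an exponential delay of rate one, and that every $\gamma_v\ge\gamma\ge1/p$. For fixed $k,\theta,\eps$, it suffices to use $\mathcal{O}(\gamma^{-1}\log p)$ cascades and time $\mathcal{O}(I+p^{1+\eps})$.
\end{corollary}
\begin{proof}
We apply Theorem~\ref{thm_main} with $g=2$. In (a), we have $\phi=1$ on $(0,\infty)$, $\gamma=1$ and $I=np$. For the second claim of (a), take $\eps^2=\log(k\kappa^{-1}\log p)/\log p$. Then $\eps\to0$ and $K=p^{\mathcal{O}(\eps)}$.

In (b), we have $\alpha_{uv}=1$ and, for $t>0$,
\[
\phi(t)=\frac{\theta e^{-t}}{1-\theta+\theta e^{-t}} .
\]
This function is nonincreasing on $(0,\infty)$ and at most one, so the total variation of $\phi$ is at most two. It is at least $\theta/e$ on $(0,1]$. Hence Condition~\ref{cond_shape} holds with $\kappa=\theta/6$.
\end{proof}

\section{Conclusion}
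We have shown that undirected continuous-time diffusion networks of bounded degree can be recovered from an order-optimal number of cascades, in little more time than it takes to read them. The lower bounds of \cite{park} have the same order in discrete and continuous time. The two regimes nevertheless differ computationally, unless the light bulb problem can be solved in almost-linear time.

Our factor $K$ is large, and we do not claim that the algorithm is practical with the stated parameters. It remains open whether its exponential dependence on $1/\eps$ is necessary. It also remains open whether almost-linear time is possible for directed networks without short cycles, a hypothesis that we used only in Lemma~\ref{lem_catch}.

\end{document}
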